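# A Short Soundness Proof for a Corrected Temporal Logic of Components

Claude

*Autonomous unpublished manuscript*

The Temporal Logic of Components (TLC) of Griffin, Lesani, Shadab and Yin verifies a stack of distributed components one layer at a time. The method rests on the soundness of its inference rules and of a transformation that lowers specifications to subcomponents. We show that both soundness theorems are false as printed in the arXiv version, and we give a short proof of corrected versions over the original operational semantics with infinite traces. We guard the eventually operators, keep the set of correct nodes fixed on subtraces, allow one more round for message delivery, and require a specification to hold in every enclosing stack before it is lowered. The corrected logic meets the last requirement automatically. Hence a stack verified layer by layer in it satisfies its specification in the original sense. The proof has two lemmas and uses neither a simulation nor an instrumented semantics.

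## 1 INTRODUCTION

Distributed protocols are usually assembled from smaller ones: consensus calls broadcast, and broadcast calls point-to-point links. Their proofs should be assembled in the same way, and program logics such as Disel [Sergey et al. 2017] and Aneris [Krogh-Jespersen et al. 2020] pursue this goal. TLC [Griffin et al. 2020a,b] pursues it for both safety and liveness. The temporal specification of a subcomponent is *lowered* to its place in a stack and then serves as an assumption in the proof of its parent.

The main result about TLC is that this method is sound. It has two halves, the soundness of lowering (Theorem 1) and of the inference rules (Theorem 2), which combine into composition soundness (Corollary 1). We call the arXiv version [Griffin et al. 2020a] *the source*, and our statements about the printed text refer to that version only. Its proofs of the two theorems come with 35 lemmas. They use a simulation between a stack and its substack, many inductions on transitions, and a second transition system that carries event identifiers.

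This paper argues inside a single execution. The *view* of an execution at a location is the sequence of events at or below that location. We check the rules of TLC on every view, which is no harder than checking them at the top. A view of a view is again a view, so lowering becomes a change of notation. We never construct an execution of a substack running alone.

We cannot prove the printed statements, because they are false. We make four corrections.

* **C1.** Restriction guards the eventually operators as well as the always operators.
* **C2.** The constant Correct keeps its value when we pass to a subtrace.
* **C3.** The rule GST promises delivery by the next round, instead of within the same round.
* **C4.** The specification to be lowered is assumed to hold on all views of the substack, instead of only when the substack runs alone.

C3 weakens one rule and C4 strengthens one hypothesis. Our conclusions also hold on all views, so the hypothesis is met by every specification derived layer by layer in the corrected logic. The operational semantics is unchanged, and the stacks and their handlers are arbitrary.

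We prove (1) the soundness of corrected lowering and composition (§ 4), (2) the soundness of the corrected rules (§ 5) for the infinite traces of the semantics (§ 6, § 7), and (3) that no correction can be omitted (§ 8). The appendix contains the complete proofs of (1) and (2).

## 2 OVERVIEW

**Component Composition.** Fix a finite set $\mathbb N$ of nodes. A component $c$ has an initial state $\mathsf{init}_c(n)$ at each node $n$ and three handlers: $\mathsf{request}_c(n,s,e)$, $\mathsf{indication}_c(n,s,(i,e))$ and $\mathsf{periodic}_c(n,s)$. Each returns a new state, a list $ors$ of requests $(i,e')$ to subcomponents $i$, and a list $ois$ of indications to the parent.

A stack is a finite tree, either $\mathsf{link}$ or $\mathsf{stack}(c,\overline{\mathcal S_i})$. A link accepts requests $\mathsf{send}(n',m)$ and issues indications $\mathsf{deliver}(n,m)$; these two events are reserved for links. The root has location $[\,]$, and the $i$-th child of location $h$ has location $i::h$. Thus the locations at or below $h$ are the concatenations $d\cdot h$. We write $\mathcal S(h)$ for the substack at $h$.

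**Semantics.** A trace is an infinite sequence of events. Each event records:

* its node $\mathbf n$, round $\mathbf r$, location $\mathbf d$ and user event $\mathbf e$;
* its orientation $\mathbf o$, which is $\downarrow$ for requests, $\uparrow$ for indications, $\wr$ for periodic events and $\bot$ for failures;
* the states $\mathbf s,\mathbf s'$ of the component that handles it, before and after the handler, as functions on nodes;
* the lists $\mathbf{ors},\mathbf{ois}$ that the handler returns.

A trace also carries the set Correct of nodes that never fail, and a round $r_{GST}$ from which the network is reliable. The set $T(\mathcal S)$ of traces of $\mathcal S$ is defined in § 6.

As an example, let Echo be a stateless component over one link. It sends a fixed message to its own node on every request and on every delivery, and does nothing else. With one node, one client request, no duplication and $r_{GST}=0$, its trace $\varepsilon$ begins as follows.

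| position | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| round | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |
| location | [ ] | [0] | [0] | [0] | [ ] | [0] | [0] | [0] |
| event | ↓ go | ↓ send | ↑ deliver | ↓ send | ≀ per | ≀ per | ↑ deliver | ↓ send |

**Views.** At position 3, the link receives a request while the deliveries of round 0 are being processed. This cannot happen to a link that runs alone, since the semantics admits client requests only before the deliveries of a round. A substack therefore has more behaviors inside a stack than on its own. We work with these behaviors directly.

**Definition 1 (View).** The sequence $\tau/h$ keeps the events of $\tau$ with locations of the form $d\cdot h$ and renames each such location to $d$. Everything else, including Correct and $r_{GST}$, is unchanged. A *view of $\mathcal S$* is a sequence $\tau/h$ where $\tau\in T(\mathcal R)$ and $\mathcal R$ is any stack with $\mathcal R(h)=\mathcal S$.

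By definition,
$$\tau/[\,]=\tau \qquad\text{and}\qquad (\tau/h)/[i]=\tau/(i::h). \tag{1}$$
So every trace of $\mathcal S$ is a view of $\mathcal S$. Moreover, if $\upsilon$ is a view of $\mathsf{stack}(c,\overline{\mathcal S_i})$, then $\upsilon/[i]$ is a view of $\mathcal S_i$.

## 3 ASSERTION LANGUAGE

The bold variables are *flexible*: they denote the fields of the current event. All other symbols are *rigid*. With $a$ a first-order atom and $x$ a rigid variable, the assertions are
$$\mathcal A ::= a \mid \neg\mathcal A \mid \mathcal A\wedge\mathcal A \mid \forall x.\,\mathcal A \mid \hat\Box\mathcal A \mid \hat\Box^-\mathcal A \mid \bigcirc\mathcal A \mid \circledS\,\mathcal A .$$
We write $\tau,j\models\mathcal A$ for truth at position $j$, and $\tau\models\mathcal A$ for truth at position 0. The assignment to rigid variables is left implicit. The operators $\hat\Box$, $\hat\Box^-$ and $\bigcirc$ mean "at all later positions", "at all earlier positions" and "at the next position". We abbreviate:

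$$\begin{gathered}
\hat\Diamond=\neg\hat\Box\neg,\qquad \hat\Diamond^-=\neg\hat\Box^-\neg,\qquad \Box\mathcal A=\mathcal A\wedge\hat\Box\mathcal A,\\
\Diamond\mathcal A=\mathcal A\vee\hat\Diamond\mathcal A,\qquad \Diamond^-\mathcal A=\mathcal A\vee\hat\Diamond^-\mathcal A,\qquad (\mathcal A\Rightarrow\mathcal B)=\Box(\mathcal A\to\mathcal B),\\
(n\bullet\mathcal A)=(\mathbf n=n\wedge\mathcal A),\qquad (d\;o\;e)=(\mathbf d=d\wedge\mathbf o=o\wedge\mathbf e=e),\\
\mathsf{self}=(\mathbf d=[\,]\wedge\mathbf o\in\{\downarrow,\wr\})\vee(\exists i.\ \mathbf d=[i]\wedge\mathbf o={\uparrow}).
\end{gathered}$$

A *guard* is a non-temporal assertion without free rigid variables, such as $\mathsf{self}$. For a guard $g$, let $\tau|g$ be the subsequence of events that satisfy $g$. It inherits $r_{GST}$ and Correct from $\tau$ (correction C2). We define $\tau,j\models\circledS\,\mathcal A$ to mean $\tau|\mathsf{self},k\models\mathcal A$, where $k$ is the number of self events before position $j$.

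An *invariant* is an assertion $\Box\mathcal A$ without $\bigcirc$ or $\circledS$. It may contain eventually operators, so it can express liveness. It is *located* if $\mathbf d$ occurs only in atoms $\mathbf d=d$ with $d$ rigid. The top-level invariants of the source are located, given its tacit convention that their other terms do not mention $\mathbf d$.

**Definition 2 (Validity).** We write $\models_{\mathcal S}\mathcal A$ if every trace of $\mathcal S$ satisfies $\mathcal A$ under every assignment. We write $\models^\circ_{\mathcal S}\mathcal A$ if every view of $\mathcal S$ does.

The first notion is that of the source. By (1), the second implies it.

## 4 SPECIFICATION LOWERING

**Pushing.** For a located invariant $\mathcal I$, the invariant $\mathsf{push}(i,\mathcal I)$ replaces each atom $\mathbf d=d$ by $\mathbf d=d\cdot[i]$.

**Restricting.** For a guard $g$, let $\mathcal A^g$ result from $\mathcal A$ by replacing, at every depth, $\hat\Box\mathcal B$ with $\hat\Box(g\to\mathcal B)$ and $\hat\Box^-\mathcal B$ with $\hat\Box^-(g\to\mathcal B)$. Let $g_i$ be the guard "$\mathbf d$ ends in $i$". Define
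$$\mathsf{restrict}(g,\Box\mathcal A)=\Box(g\to\mathcal A^g),\qquad \mathsf{lower}(i,\mathcal I)=\mathsf{restrict}(g_i,\mathsf{push}(i,\mathcal I)).$$
Since our diamonds are abbreviations, $(\hat\Diamond\mathcal B)^g$ is equivalent to $\hat\Diamond(g\wedge\mathcal B^g)$. The source takes diamonds as primitive and omits this $g$. That is the only difference (correction C1).

**Soundness.** The following results use the corrected definitions. The judgement $\Gamma\vdash_c\mathcal A$ is derivability from the corrected rules of § 5.

**Theorem 1 (Lowering).** *Let $\mathcal S=\mathsf{stack}(c,\overline{\mathcal S_i})$ and let $\mathcal I$ be a located invariant. For every view $\upsilon$ of $\mathcal S$,*
$$\upsilon\models\mathsf{lower}(i,\mathcal I)\quad\text{if and only if}\quad \upsilon/[i]\models\mathcal I .$$
*In particular, if $\models^\circ_{\mathcal S_i}\mathcal I$, then $\models^\circ_{\mathcal S}\mathsf{lower}(i,\mathcal I)$.*

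**Corollary 1 (Composition Soundness).** *Let $\mathcal S=\mathsf{stack}(c,\overline{\mathcal S_i})$. Suppose that each member of $\Gamma$ has the form $\mathsf{lower}(i,\mathcal I)$, where $\mathcal I$ is a located invariant and $\models^\circ_{\mathcal S_i}\mathcal I$. If $\Gamma\vdash_c\mathcal A$, then $\models^\circ_{\mathcal S}\mathcal A$, and hence $\models_{\mathcal S}\mathcal A$.*

The source assumes only $\models_{\mathcal S_i}\mathcal I$ in these two results (correction C4). When every layer is verified in the logic, views disappear from the statement.

**Corollary 2 (Whole Stacks).** *Assign a set $\Phi_h$ of assertions to each location $h$ of $\mathcal S$. Let $\Phi_h$ be empty at links and consist of located invariants when $h\ne[\,]$. Suppose that whenever $h$ holds a component $c$ and $\mathcal A\in\Phi_h$,*
$$\{\mathsf{lower}(i,\mathcal I) : i::h\text{ is a location},\ \mathcal I\in\Phi_{i::h}\}\vdash_c\mathcal A .$$
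*Then $\models_{\mathcal S}\mathcal A$ for every $\mathcal A\in\Phi_{[\,]}$.*

The printed lowering can often still be used. Regard the diamonds as primitive, and suppose that each diamond under an odd number of negations is applied to a formula with a conjunct $\mathbf d=d$. After pushing, that conjunct implies $g_i$, so the guards of these diamonds are redundant. Deleting the guards of the remaining diamonds only weakens the formula. For such an invariant, our lowering implies the printed one.

## 5 TLC INFERENCE RULES

TLC consists of the classical sequent calculus over rigid variables, the laws of linear temporal logic [Manna and Pnueli 1992], and the axioms in Fig. 1. The first two parts are sound on every infinite sequence, and we use nothing else about them.

The axioms for requests and indications have the same shape. We state them once, using the following abbreviations.

| | issued: $P$ | executed: $Q$ | multiplicity: $\kappa$ |
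|---|---|---|---|
| requests | $\mathsf{self}\wedge n\bullet(i,e)\in\mathbf{ors}$ | $n\bullet[i]\downarrow e$ | occurrences of $(i,e)$ in $\mathbf{ors}$ |
| indications | $\mathsf{self}\wedge n\bullet e\in\mathbf{ois}$ | $n\bullet[\,]\uparrow e$ | occurrences of $e$ in $\mathbf{ois}$ |

We also write $\mathit{Snd}$ for $n\bullet d\downarrow\mathsf{send}(n',m)$ and $\mathit{Dlv}$ for $n'\bullet d\uparrow\mathsf{deliver}(n,m)$.

| Rule | Axiom |
|---|---|
| Node | $\Box\,\mathbf n\in\mathbb N$ |
| RSeq | $\mathbf r=r\Rightarrow\hat\Box^-(\mathbf r\le r)$ |
| SEq | $\mathbf n\ne n\Rightarrow\mathbf s'(n)=\mathbf s(n)$ |
| IR | $[\,]\downarrow e\Rightarrow(\mathbf s'(\mathbf n),\mathbf{ors},\mathbf{ois})=\mathsf{request}_c(\mathbf n,\mathbf s(\mathbf n),e)$ |
| II | $[i]\uparrow e\Rightarrow(\mathbf s'(\mathbf n),\mathbf{ors},\mathbf{ois})=\mathsf{indication}_c(\mathbf n,\mathbf s(\mathbf n),(i,e))$ |
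| Pe | $[\,]\wr\mathsf{per}\Rightarrow(\mathbf s'(\mathbf n),\mathbf{ors},\mathbf{ois})=\mathsf{periodic}_c(\mathbf n,\mathbf s(\mathbf n))$ |
| Init | $\circledS\,(\mathbf s=\mathsf{init}_c)$ |
| PostPre | $\circledS\,\Box(\mathbf s'=s\leftrightarrow\bigcirc(\mathbf s=s))$ |
| ASelf | $\circledS\,\Box\,\mathsf{self}$ |
| SInv | $(\circledS\,\mathcal I)\leftrightarrow\mathsf{restrict}(\mathsf{self},\mathcal I)$, for every invariant $\mathcal I$ |
| APer | $n\in\mathrm{Correct}\leftrightarrow\Box\Diamond(n\bullet[\,]\wr\mathsf{per})$ |
| OR, OI | $P\Rightarrow\hat\Diamond Q$ |
| OR′, OI′ | $Q\Rightarrow\hat\Diamond^-P$ |
| UniOR, UniOI | $(\kappa\le1\wedge\hat\Box^-\neg P\wedge\hat\Box\neg P)\Rightarrow(Q\Rightarrow\hat\Box^-\neg Q\wedge\hat\Box\neg Q)$ |
| ExeFEOR, ExeFEOI | $\Box\neg P\Rightarrow\Diamond\Box\neg Q$ |
| NForge | $\mathit{Dlv}\Rightarrow\Diamond^-\mathit{Snd}$ |
| FDup | $\Box\Diamond\mathit{Dlv}\to\Box\Diamond\mathit{Snd}$ |
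| GST | $n'\in\mathrm{Correct}\wedge r\ge r_{GST}\wedge\mathit{Snd}\wedge\mathbf r=r\Rightarrow\Diamond(\mathit{Dlv}\wedge\mathbf r\le r+1)$ |

*Fig. 1. The axioms for a component $c$.*

The printed GST concludes $\mathbf r=r$ (correction C3). We have also mended two misprints: UniOR counts $(i,e)$ rather than $e$, and ExeFEOI concerns location $[\,]$. The appendix of the source lists two more rules, ExeOrderOR and ExeOrderOI. As printed, both conclude $\hat\Diamond(Q\Rightarrow\hat\Diamond Q)$. This is a law of temporal logic, because $Q$ holds either infinitely often or, from some point on, never.

## 6 DISTRIBUTED STACK SEMANTICS

We write the transition rules of the source (its Fig. 14) as a recursive procedure. The global variables are:

* the state $\sigma(h)$ of the component $c$ at each component location $h$, initially $\mathsf{init}_c$;
* a multiset $ms$ of messages, initially empty;
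* the set of live nodes, initially $\mathbb N$;
* a round counter $r$, initially 0, which is recorded in every event.

A request or periodic event at a component location $h$ is *owned* by $h$. So is an indication at a child $i::h$. Other events have no owner.

```
exec(n, d, o, e):
  if the event has an owner h:                       (Req, Ind, Per)
L1    apply the matching handler of the component at h, on node n
      and state σ(h)(n), to get (x, ors, ois); set σ(h)(n) := x
L2    append the event, with s and s' the old and new σ(h)
L3    for each (i, e') in ors:  exec(n, i::h, ↓, e')
L4    for each e' in ois:       exec(n, h, ↑, e')
L5    if o = ≀, for each child i::h:  exec(n, i::h, ≀, per)
  else:                                              (Req', Ind', Per')
L6    append the event, with s = s' and ors = ois = []
L7    if e = send(n', m), add a finite positive number
      of copies of (n, n', d, m) to ms
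```

A round has three steps.

* **R1** (Request, Fail). Finitely many times, choose a live node $n$. Either call $\mathsf{exec}(n,[\,],\downarrow,e)$ for some request $e$, or let $n$ fail. A failure appends an event with location $[\,]$, orientation $\bot$, no outputs and $\mathbf s=\mathbf s'$, and $n$ is never live again.
* **R2** (Periodic, Msg). Take all messages out of $ms$. Discard those addressed to failed nodes and, if $r<r_{GST}$, any subset of the others. For each remaining copy $(n,n',d,m)$, in any order, call $\mathsf{exec}(n',d,\uparrow,\mathsf{deliver}(n,m))$.
* **R3** (Periodic). Increment $r$. Then call $\mathsf{exec}(n,[\,],\wr,\mathsf{per})$ for each live node $n$.

The names in parentheses are the corresponding rules of the source. We process output lists in sequence, as its § 6 prescribes. We read the unconstrained $ms'$ in Fail and $\sigma'$ in Req′ as $ms$ and $\sigma$. We take from its Definition 15 the premise of Req that identifies the issued request, and we label the periodic events of links with $\mathsf{per}$.

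The set $T(\mathcal S)$ consists of the infinite sequences produced by infinitely many terminating rounds, for any $r_{GST}$. As in the source, finite sequences are excluded. Since $\mathbb N$ is finite, every trace has a correct node. Lemma 1 in the appendix shows that all views and their self subtraces are infinite, so every assertion can be evaluated on them.

## 7 SOUNDNESS OF TLC

**Theorem 2 (Soundness).** *Let $\mathcal S=\mathsf{stack}(c,\overline{\mathcal S_i})$, and suppose that $\Gamma\vdash_c\mathcal A$ in the corrected logic of § 3–5. Then, under every assignment, every view of $\mathcal S$ that satisfies $\Gamma$ satisfies $\mathcal A$. In particular, this holds for every trace of $\mathcal S$.*

The last sentence is the conclusion of the source's Theorem 2. The extension to views costs nothing, because no axiom depends on when the client issues a request or on what it does with an indication. For most axioms, the proof only asks which line of § 6 can write a given variable or make a given call.

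## 8 NECESSITY OF THE CORRECTIONS

**Proposition 1.** *Theorems 1 and 2 of the source are false as printed. If any one of C1–C4 is omitted, then one of the two theorems fails, even when the other three corrections are made.*

**Proof.** We use the Echo stack and its trace $\varepsilon$ from § 2.

*Case C1.* Let $\mathcal I=\Box\hat\Diamond\neg\mathsf{self}$. Then $\circledS\,\mathcal I$ is false. The printed restriction of $\mathcal I$ is $\Box(\mathsf{self}\to\hat\Diamond\neg\mathsf{self})$, which holds in $\varepsilon$. So SInv is unsound.

*Case C2.* The source computes Correct from the failure events of the current sequence, and the self subtrace has none. Take a trace of Echo with two nodes in which node $n$ fails, and let $\mathcal I=\Box(n\in\mathrm{Correct})$. Then $\circledS\,\mathcal I$ is true and $\mathsf{restrict}(\mathsf{self},\mathcal I)$ is false. Again SInv is unsound.

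*Case C3.* Position 3 of $\varepsilon$ sends to a correct node in round $0=r_{GST}$, and no later event has round 0. So the printed GST is unsound.

*Case C4.* Let $E_o=\exists n,e.\ (n\bullet[\,]\;o\;e)$ and
$$\mathcal I=\Box\bigl(E_\downarrow\wedge\hat\Diamond^-E_\uparrow\to\hat\Diamond^-E_\wr\bigr).$$
This is a top-level invariant in the sense of the source. When a link runs alone, requests occur only in R1 and deliveries only in R2. Between a delivery and a later request there is thus a step R3, in which the requesting node executes a periodic event. Hence $\models_{\mathsf{link}}\mathcal I$. But position 3 of $\varepsilon$ is a request to the link that follows a delivery and precedes all periodic events. So $\varepsilon$ violates $\mathsf{lower}(0,\mathcal I)$, whether or not the diamonds are guarded. ∎

The last case also refutes Lemma 1 of the source, which claims that the projection of a trace onto a substack is, up to renaming, a trace of that substack.

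Theorem 2 does not certify all the derived rules and case studies in the source. For example, its derived rule ORSe states $\circledS\,(n\bullet(i,e)\in\mathbf{ors}\Rightarrow\hat\Diamond(n\bullet[i]\downarrow e))$. This is false in $\varepsilon$, since a request at $[i]$ is never a self event. Derivations that use such rules, or the printed GST, need to be revisited. We have not done so.

## 9 RELATED WORK

The logic, the semantics, the lowering transformation and the form of the theorems are due to Griffin et al. [2020a,b]. Theirs is the only earlier soundness argument for TLC that we know. Their Lemmas 14 and 36 use the same two-way induction as our Lemma 2, but with unguarded diamonds. Their instrumented semantics identifies an event by its parent and its index in an output list. We use the same correspondence, read it off the procedure, and obtain eight rules from it at once. In contrast to their argument, ours checks the rules at every location and needs no simulation.

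Relativizing a formula to a definable set of positions is a classical technique, and we claim no novelty for Lemma 2. Eisner et al. [2003] use such a rewriting for a temporal clock operator. Beneš et al. [2009] and Bombardelli and Tonetta [2023] use related rewritings to carry local temporal properties to interleaved executions. The latter work also treats input ports and components that run only finitely often. Here the periodic events keep every view infinite.

Interpreting a component's specification over its behaviors in all environments is also an established principle [Barringer et al. 1984; Abadi and Lamport 1995]. The source appeals to it informally when it speaks of a most general client. Definition 2 makes that intention precise without changing the operational semantics.

## 10 CONCLUSION

After four corrections, the axioms of TLC hold at every component location of every infinite trace, and lowering translates located invariants exactly between neighboring locations. These two facts show that layer-by-layer verification in the corrected logic is sound for the original semantics, for both safety and liveness.

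## APPENDIX: PROOFS

### A.1 Soundness

**Proof of Theorem 2.** Fix a view $\upsilon=\tau/h$, where $\tau\in T(\mathcal R)$ and $\mathcal R(h)=\mathcal S$. It is infinite by Lemma 1 below. The logical rules are sound on every infinite sequence, so it suffices to check that $\upsilon$ satisfies each axiom of Fig. 1 under every assignment. By definition, *the self events of $\upsilon$ are exactly the events of $\tau$ owned by $h$.*

*Case Node, RSeq, SEq.* Every event occurs at a node of $\mathbb N$, and $r$ never decreases. L1 changes only the state of the executing node, and events without an owner have $\mathbf s=\mathbf s'$. These facts survive deleting events and renaming locations.

*Case IR, II, Pe.* The event in the premise is owned by $h$. So L1 applies the stated handler of $c$, and L2 records the result.

*Case Init, PostPre.* The variable $\sigma(h)$ starts as $\mathsf{init}_c$ and is written only by L1 for events owned by $h$. Hence the first self event has $\mathbf s=\mathsf{init}_c$, and each later one starts from the state left by the previous one.

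*Case ASelf, APer, SInv.* ASelf holds by the definition of $\circledS$. APer is Lemma 1 at location $h$. SInv is Lemma 2 with $g=\mathsf{self}$.

*Case OR, OI, OR′, OI′, UniOR, UniOI, ExeFEOR, ExeFEOI.* Fix one instance of $P$ and $Q$. An *entry* is an occurrence of $(i,e)$ in $\mathbf{ors}$, respectively of $e$ in $\mathbf{ois}$, in a self event at node $n$. Thus $P$ holds exactly at the events that contain entries.

In $\tau$, the $Q$-events are requests at $i::h$, respectively indications at $h$. Requests at $i::h$ are called only by L3 with owner $h$, since R1 calls only at the root. Indications at $h$ are called only by L4 with owner $h$, since R2 calls only at links. Both loops run after L2, stay at the same node and make one call per list element. They finish because rounds terminate. Therefore *the $Q$-events correspond bijectively to the entries, and each comes after its entry.*

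This gives $P\Rightarrow\hat\Diamond Q$ and $Q\Rightarrow\hat\Diamond^-P$. If the premise of a Uni rule holds anywhere, there is at most one entry, and hence at most one $Q$-event. If $\Box\neg P$ holds anywhere, there are finitely many entries, and hence finitely many $Q$-events.

*Case NForge, FDup.* The view keeps all events of each link below $h$. Every $\mathit{Dlv}$ event is called by R2 and consumes a copy that an earlier $\mathit{Snd}$ event added in L7. This gives NForge. Each $\mathit{Snd}$ event adds finitely many copies, which gives FDup.

*Case GST.* Let a $\mathit{Snd}$ event have round $r\ge r_{GST}$ and a correct receiver. At least one copy waits in $ms$ until R2 next begins. The counter is incremented only immediately after each R2. So the next R2 has round $r+1$ if the send occurred inside R2, and round $r$ otherwise. That step cannot discard the copy, so it delivers it. ∎

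The last case shows that the printed GST does hold for all sends made outside R2.

**Lemma 1 (Periodic Events).** *Let $\tau\in T(\mathcal R)$ and let $h$ be a location of $\mathcal R$. A node is correct if and only if it has infinitely many periodic events at $h$. Consequently $\tau/h$ and $(\tau/h)|\mathsf{self}$ are infinite.*

**Proof.** In every round, R3 starts a periodic event at the root for each live node, and L5 passes it to every location. A node has no events after it fails, because R1–R3 call only live nodes and recursive calls keep the node. Finally, some node is correct, and its periodic events at $h$ are self events of $\tau/h$. ∎

**Lemma 2 (Restriction).** *Let the guard $g$ hold at infinitely many positions of a sequence $\upsilon$. For every invariant $\mathcal I$, we have $\upsilon|g\models\mathcal I$ if and only if $\upsilon\models\mathsf{restrict}(g,\mathcal I)$.*

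**Proof.** Let $p_0<p_1<\cdots$ be the positions where $g$ holds. For $\mathcal B$ without $\bigcirc$ or $\circledS$, we show by induction on $\mathcal B$ that, for all $k$ and all assignments,
$$\upsilon|g,\,k\models\mathcal B\quad\text{if and only if}\quad\upsilon,\,p_k\models\mathcal B^g .$$
An atom is evaluated on the same event and the same rigid values on both sides. The cases $\neg$, $\wedge$ and $\forall$ follow directly from the induction hypothesis. So do $\hat\Box$ and $\hat\Box^-$, because the $g$-positions after $p_k$ are the $p_l$ with $l>k$, and those before it are the $p_l$ with $l<k$. For $\mathcal I=\Box\mathcal A$, take $\mathcal B=\mathcal A$ and quantify over $k$. ∎

### A.2 Composition

**Proof of Theorem 1.** By (1), $\upsilon/[i]$ is a view of $\mathcal S_i$, and by Lemma 1 it is infinite. The sequence $\upsilon|g_i$ is the same sequence with $i$ appended to every location. Since $d'=d$ if and only if $d'\cdot[i]=d\cdot[i]$, each atom of $\mathcal I$ holds at a position of $\upsilon/[i]$ exactly when its pushed form holds at that position of $\upsilon|g_i$. Together with Lemma 2, this gives
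$$\upsilon/[i]\models\mathcal I\iff\upsilon|g_i\models\mathsf{push}(i,\mathcal I)\iff\upsilon\models\mathsf{lower}(i,\mathcal I).$$
If $\models^\circ_{\mathcal S_i}\mathcal I$, the left side holds for every view $\upsilon$ of $\mathcal S$. ∎

**Proof of Corollary 1.** Every view of $\mathcal S$ satisfies $\Gamma$ by Theorem 1, and therefore satisfies $\mathcal A$ by Theorem 2. ∎

**Proof of Corollary 2.** We show, from the leaves upward, that $\models^\circ_{\mathcal S(h)}\mathcal A$ for all $\mathcal A\in\Phi_h$. At a link there is nothing to prove, and at a component this is Corollary 1. At the root, use that every trace is a view. ∎
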